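# Faithful Encodings of Affine Separation Logics in Viper's State Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translational verifier represents the states of its front-end logic in the fixed state model of an intermediate verification language. Ling, Dardinier, Arlt, and Müller gave conditions under which a given representation is sound, and showed that familiar ones fail once assertions contain magic wands. This leaves open which front-end logics have a sound representation at all.

We answer this question for affine logics, for Viper's state model (whose states may hold permission to infinitely many locations), and for *verbatim* translations, which reinterpret atomic assertions, including false, and keep every connective. Every chain-complete state model with at most continuum many states has a sound and complete verbatim translation, covering wands, quantifiers, and fixed points. It uses one ghost field and replaces false by one assertion that is the same for all front-ends. Conversely, a state model has a sound verbatim translation of the full infinitary assertion language only if it is a bounded morphic image of such a model, and then it has a sound and complete one. For countable cancellative models, the criterion is a single law, which rational permissions, counting permissions, and tree shares violate. For assertions without quantifiers and fixed points, every model with at most continuum many states has a sound and complete verbatim translation. The construction uses the axiom of choice.

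## 1 Introduction

An intermediate verification language (IVL) such as Viper [3] lets many front-ends share one back-end. The IVL fixes a state model, in Viper's case a heap with fractional permissions. Each front-end must express its own resources in that model, whether they are tokens, counting permissions, immutable data, or user-defined ghost state. The architecture thus relies on one state model being able to serve many logics.

### 1.1 Challenge: Connectives That Range over IVL States

Ideally, a front-end would translate only its atomic assertions and leave the connectives to the back-end. However, the connectives then range over all IVL states, including *spurious* ones that encode no front-end state. Ling et al. [1, §2.5] illustrate the danger with

W ≜ x.f ↦ _ −∗ (x.f ↦ _ ∗ y.g ↦ _).

The entailment x.f ↦ _ ⊨ W ∗ W ∗ W fails with binary permissions. It holds with fractional permissions, where a third of x.f satisfies W. Such examples refute particular encodings. They do not tell us whether a better encoding exists.

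### 1.2 State of the Art

Dardinier et al. [2] justify front-end translations when both sides have the same state model. Ling et al. [1] allow different models, related homomorphically, provided that assertions are *backward satisfiable*. This property is preserved by separating conjunction, disjunction, existential quantification, and inductive predicates. It need not be preserved by wands, universal quantification, or iterated separating conjunction. They verify three encodings and a restricted fragment of wands. Their framework takes the encoding as an input, and it does not address completeness.

### 1.3 This Work

We determine when a sound verbatim translation exists. Throughout, logics are affine, the target is the Viper state model of [1, §4.1], and 𝔠 is the cardinality of the continuum. Our contributions are as follows.

1. **Universality (§3.4).** Every chain-complete state model of size at most 𝔠 has a sound and complete verbatim translation, in which false becomes a fixed assertion J. Deleting the states that satisfy J gives a single model into which all these logics embed with false unchanged.
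2. **Characterization (§3.5).** For the full infinitary assertion language, an arbitrary state model has a sound verbatim translation iff it has a sound and complete one, iff it is an image of a model as in (1).
3. **A single obstruction (§4.1).** For countable cancellative models, and for a class of uncountable ones, such a translation exists iff infinite iterated separating conjunction distributes over ∗.
4. **Models without limits (§4.2, §4.3).** Every state model of size at most 𝔠 has a sound and complete verbatim translation of its finitary assertions, with arbitrarily nested wands. The requirements of [1] on states and input assertions can be met for every IDF algebra of that size with a common unit and only stable states. This includes counting permissions.

The replacement of false cannot be avoided (§4.4). Our results concern the semantics of the IVL, and we make no claim about proof automation. The proofs are not mechanized.

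## 2 Overview: Decoding, Coin Tosses, and Limits

### 2.1 Decoding Spurious States

We assign a front-end meaning to *every* IVL state. A *decoder* maps each IVL state to the front-end resource that it is worth, or to an invalid element ↯. Combining IVL states never loses worth. In addition, every split and every extension available in the front-end can be imitated in the IVL.

In the example of §1.1, any three parts of a state worth x.f are together worth at most x.f. Two of them are therefore worth nothing, and neither satisfies the translation of W.

States that decode to ↯ satisfy every translated assertion. They form the translation J of false, so a pure condition b is translated as b ∨ J.

### 2.2 Splitting by Coin Tosses

The difficulty is that any two splits of a Viper state have a common refinement, whereas two splits of a front-end state need not. The overlaps and unions of the parts must all be decoded consistently, and must themselves admit all required splits.

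We regard a set of permissions as an event in a probability space. To split an event w into parts worth a and b, we toss a fresh coin and give the two halves of w these values. Neither half contains a nonzero earlier event, so earlier decisions survive. An event that contains a half and some more of w is *rounded up* and treated as containing all of w. This is harmless, because nobody else can then own the other half. We repeat the step transfinitely, until every required split and extension exists.

### 2.3 Unsoundness without Limits

The repetition needs limits of increasing sequences, and some such condition is necessary. Choose positive rationals pₙ, qₙ with Σpₙ = 1/√2 and Σqₙ = 1 − 1/√2. With rational permissions, full permission to x.f satisfies

⊛ₙ (acc(x.f, pₙ) ∗ acc(x.f, qₙ)),

but it does not satisfy

(⊛ₙ acc(x.f, pₙ)) ∗ (⊛ₙ acc(x.f, qₙ)).

In Viper, the first assertion entails the second however the atoms are translated. No change of encoding can repair this example.

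## 3 A Framework for Verbatim Translations

We define verbatim translations (§3.1) and decoders (§3.2), construct decoders for chain-complete models (§3.3, §3.4), and prove a converse (§3.5).

### 3.1 Preliminaries

**Definition 1 (State model).** A *state model* is a commutative monoid (M, +, 0) with a partial order ≤ such that + is monotone, 0 is least, and there is a greatest element ↯ ≠ 0. Elements other than ↯ are *valid*. The model is *chain-complete* if every increasing sequence (xₙ), n ∈ ℕ, has a supremum, possibly ↯, and

sup(xₙ + yₙ) = sup xₙ + sup yₙ

for all increasing sequences (xₙ), (yₙ).

A partial commutative monoid gives a state model: let undefined sums be ↯, order by extension, and identify elements that extend each other. A model is chain-complete if each increasing sequence with a valid upper bound is eventually constant. This covers finite algebras, finite heaps, and credits in ℕ. Heaps with real permissions and possibly infinite immutable heaps are also chain-complete.

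***Viper's state model.*** Locations are pairs of an address in ℕ and one of countably many fields. There is at least one value, and there are at most 𝔠. A state (h, π) consists of a *mask* π from locations to [0,1] and a partial heap h, defined at least where π is positive. Two states are compatible if their heaps agree on their common domain and their masks sum to at most 1. Their sum unites the heaps and adds the masks.

We write 𝕍 for the resulting state model. It has size 𝔠 and is chain-complete, with pointwise suprema. The function stabilize erases the values at locations with permission 0.

***Predicates.*** A *predicate* of M is a nonempty upward-closed subset. We put true = M, false = {↯}, own(m) = {x | x ≥ m}, and

- P ∗ Q = {x | a + b ≤ x for some a ∈ P, b ∈ Q},
- P −∗ Q = {x | x + a ∈ Q for all a ∈ P},
- P → Q = {x | every y ≥ x that lies in P lies in Q}.

On the valid elements of a partial monoid, this is the usual affine semantics. A predicate of 𝕍 is *self-framing* if a state belongs to it exactly when its stabilization does.

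***Assertions.*** The *atoms* over M are the predicates of M. *Assertions* are built from atoms by ∗, −∗, →, arbitrary nonempty conjunctions and disjunctions, and least and greatest solutions of systems Xᵢ = Aᵢ whose variables occur positively. We write each equation of a least fixed point as Xᵢ = false ∨ Aᵢ, which does not change its meaning. Entailment ⊨ is inclusion of meanings. An assertion is *finitary* if it has no fixed points and only finite conjunctions and disjunctions.

Variables are handled at the meta-level. In a given store, a pure condition is the atom true or false, a quantifier is a conjunction or disjunction, and a recursive predicate with parameters is a system of equations. The iterated separating conjunction ⊛ₙ Aₙ is the component X₀ of the greatest solution of Xₙ = Aₙ ∗ Xₙ₊₁.

**Definition 2 (Verbatim translation).** A *verbatim translation* τ of M replaces each atom by a self-framing predicate of 𝕍 and changes nothing else. It is *sound* if τ(A) ⊨ τ(B) implies A ⊨ B for all assertions A and B. It is *faithful* (sound and complete) if the converse holds too.

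### 3.2 Decoders

Decoders are the bounded morphisms appropriate to our models (compare [6, 7]).

**Definition 3 (Decoder).** A *decoder* d : N → M is a monotone map with d(0) = 0 and d(↯) = ↯ such that:

- **(D1)** d(x) + d(y) ≤ d(x + y).
- **(D2)** If a + b ≤ d(x), there are y, z with y + z ≤ x, a ≤ d(y), and b ≤ d(z).
- **(D3)** If d(x) + b ≤ c, there are y, z with b ≤ d(y), x + y ≤ z, and d(z) = c.

It is *exact* if, in addition:

- **(X1)** If d(x) = a + b is valid, then x = y + z with d(y) = a and d(z) = b.
- **(X2)** If d(x) + b is valid, there is y with d(y) = b and d(x + y) = d(x) + b.

Condition (D2) for x = ↯ and condition (D3) for c = ↯ always hold, with y = z = ↯. Decoders compose, by applying each condition twice. They are surjective, by (D3) with x = 0 and b = 0.

**Lemma 1 (Translation of connectives).** *Let d : N → M be a decoder. If an assertion means R in M, then replacing each atom P by d⁻¹(P) gives an assertion that means d⁻¹(R) in N. This replacement therefore preserves and reflects entailment.*

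*Proof.* We use induction on the assertion, treating free predicate variables as atoms. Inverse images commute with unions and intersections. They commute with ∗ by (D1) and (D2).

If d(x) ∈ P −∗ Q and d(y) ∈ P, then d(x + y) ∈ Q by (D1). If d(x) ∉ P −∗ Q, choose b ∈ P with c = d(x) + b ∉ Q. Then (D3) gives y with d(y) ∈ P and d(x + y) ≤ c, so d(x + y) ∉ Q.

If d(x) ∈ P → Q, then x ∈ d⁻¹(P) → d⁻¹(Q) by monotonicity. Otherwise some c ≥ d(x) lies in P ∖ Q, and (D3) with b = 0 gives z ≥ x with d(z) = c.

Fixed points are reached by transfinite iteration, with which d⁻¹ commutes by the induction hypothesis. Greatest fixed points start from true on both sides. Least fixed points start from false in M. In N they may start from d⁻¹(false), because every equation has this disjunct.

The last claim follows from surjectivity. ∎

### 3.3 Valuations on Events

Consider independent fair coins indexed by the ordinals α < 𝔠. Let K be the algebra of events of the product σ-algebra modulo null sets. Let K_α consist of the events determined by the coins before α, and let H_α be the event that coin α shows heads. We use these standard facts [12]:

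- K is a complete Boolean algebra, each K_α is closed under arbitrary joins, and K₀ = {0, 1}.
- Each event depends on countably many coins. Hence |K| = 𝔠, and K_λ is the union of the earlier algebras when λ has uncountable cofinality. This includes K = K_𝔠.
- Every nonzero element of K_α meets both H_α and its complement.

Let B be the set of sequences u : ℕ → K with finitely many nonzero entries, with pointwise order and operations. Define B_α likewise from K_α. For u ∈ B, let u^α be the largest element of B_α below u.

**Definition 4 (Valuation).** A *valuation* on B_α is a map f : B_α → M with f(0) = 0 and f(u) + f(v) ≤ f(u ∨ v) for all disjoint u, v.

Valuations are monotone. For 0 ≠ w ∈ B_α, define the *halves* w₁ = w ∧ H_α (pointwise) and w₂ = w ∖ w₁. Both are nonzero, and no nonzero element of B_α lies below either. The next lemma is the rounding step of §2.2.

**Lemma 2 (One coin toss).** *Let f be a valuation on B_α, let 0 ≠ w ∈ B_α, and let T = {t ∈ B_α | t ∧ w = 0}. Suppose that g₁, g₂ : T → M satisfy, for all disjoint t, t′ ∈ T:*

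- **(G1)** f(t) ≤ gᵢ(t);
- **(G2)** gᵢ(t) + f(t′) ≤ gᵢ(t ∨ t′);
- **(G3)** g₁(t) + g₂(t′) ≤ f(w ∨ t ∨ t′).

*Write u° for u^α. Then the following defines a valuation f′ on B_{α+1} that extends f:*

- f′(u) = f(u°) *if u lies above neither half of w;*
- f′(u) = gᵢ(u°) *if u ∧ w = wᵢ;*
- f′(u) = f(u° ∨ w) *otherwise.*

*Moreover, f′(t ∨ wᵢ) = gᵢ(t) for t ∈ T.*

*Proof.* If u ∧ w ≤ wᵢ, then u° ∧ w is an element of B_α below wᵢ, so u° ∈ T. Thus f′ is well defined, and (t ∨ wᵢ)° = t for t ∈ T, which gives the last claim.

If u ∈ B_α lies above one half, then w ∖ u lies below the other and is 0. So u ≥ w, and the third clause gives f′(u) = f(u). For all other u ∈ B_α the first clause applies. Hence f′ extends f.

By (G2), each gᵢ is monotone. By (G1) and (G3), we always have f(u°) ≤ f′(u) ≤ f(u° ∨ w).

Let u, v be disjoint and put z = u ∨ v, so that u° ∨ v° ≤ z°. If neither u nor v lies above a half, then f′(u) + f′(v) ≤ f(z°) ≤ f′(z). By symmetry, we may now assume u ≥ w₁. Then v° ∈ T, and v does not lie above w₁. There are three cases.

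- If v ∧ w = 0 and u ∧ w = w₁, then f′(u) + f′(v) = g₁(u°) + f(v°) ≤ g₁(z°) = f′(z).
- If v ≥ w₂, then f′(u) + f′(v) = g₁(u°) + g₂(v°) ≤ f(z° ∨ w) = f′(z).
- Otherwise z ∧ w > w₁ and f′(v) = f(v°). Since v° is disjoint from u° ∨ w, we get f′(u) + f′(v) ≤ f(u° ∨ w) + f(v°) ≤ f(z° ∨ w) = f′(z). ∎

We now schedule the coin tosses. The schedule does not depend on M, and neither does the set of events that receive the value ↯.

**Lemma 3 (All splits and extensions).** *There is a set Z ⊆ B such that every chain-complete M with |M| ≤ 𝔠 has a valuation f : B → M with f⁻¹(↯) = Z and the following properties.*

- **(S)** *If a + b ≤ f(u), then u is the join of disjoint u′, u″ with f(u′) ≥ a and f(u″) ≥ b. Both are equalities if f(u) is valid.*
- **(E)** *If f(u) + b ≤ c ≠ ↯ and u(n) = 0, there is v, zero outside entry n, with f(v) ≥ b and f(u ∨ v) = c. If c = f(u) + b, then f(v) = b.*

*Proof.* A *split request* is a pair (u, ξ) with 0 ≠ u ∈ B and ξ < 𝔠. An *extension request* is a triple (u, n, ξ) with u ∈ B, u(n) = 0, and ξ < 𝔠. Assign a request to each α < 𝔠 so that each request occurs 𝔠 times, and hence at arbitrarily late stages.

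Given M, list M × M as (p_ξ), ξ < 𝔠, allowing repetitions. We define valuations on the B_α, each extending the earlier ones, and write f for all of them. On B₀, put f(0) = 0 and f(u) = ↯ for u ≠ 0.

*Idle steps.* Consider the request at stage α. If its element u is not in B_α, or if it is an extension request with f(u) = ↯, put f(v) = f(v^α) for v ∈ B_{α+1}. In the remaining cases we apply Lemma 2.

*Split steps.* Let (a₁, a₂) be p_ξ if the sum of that pair is at most f(u), and (0, 0) otherwise. Take w = u and

gᵢ(t) = aᵢ + f(t) if f(u ∨ t) is valid, and gᵢ(t) = ↯ otherwise.

Condition (G1) is immediate. If f(u ∨ t ∨ t′) = ↯, the right sides of (G2) and (G3) are ↯. Otherwise only the first clause is involved, and both conditions follow because f is a valuation and a₁ + a₂ ≤ f(u).

*Extension steps.* Let (b, c) be p_ξ if that pair satisfies f(u) + b ≤ c ≠ ↯, and (0, f(u)) otherwise. Let w ∈ B₀ have entry 1 at n and 0 elsewhere. Then u ∈ T and f(w) = ↯. Take g₂ = ↯ and

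g₁(t) = b + f(t) if t < u,  g₁(u) = c,  g₁(t) = ↯ if t ≰ u.

Conditions (G1) and (G3) are immediate, as is (G2) for g₂. For g₁, condition (G2) needs checking only if t ∨ t′ ≤ u. If t = u, then t′ = 0. If t < u, then g₁(t) + f(t′) ≤ b + f(t ∨ t′) ≤ g₁(t ∨ t′).

*Limit steps.* At limits of uncountable cofinality, take the union. Otherwise choose β₀ < β₁ < … with supremum λ. Call v ∈ B_λ *bounded* if it lies below some element of an earlier B_β that has a valid value. Put

f(v) = sup_k f(v^{β_k}) if v is bounded, and f(v) = ↯ otherwise.

This extends the earlier valuations, because an earlier element is bounded exactly when its value is valid, and its sequence is eventually constant.

Let u, v be disjoint. If u ∨ v is not bounded, the valuation inequality is trivial. Otherwise u and v are bounded, and chain-completeness gives

f(u) + f(v) = sup_k (f(u^{β_k}) + f(v^{β_k})) ≤ sup_k f((u ∨ v)^{β_k}) = f(u ∨ v).

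*The two properties.* For u = 0, property (S) is trivial. Every other instance of (S) or (E) is a request, and it occurs at a stage α with u ∈ B_α. For (S), take the two halves, whose values are g₁(0) and g₂(0). For (E), take v = w₁. Then f(u ∨ v) = g₁(u) = c. Moreover, f(v) = g₁(0) is b if u ≠ 0 and c if u = 0, as required.

*Independence of M.* We show by induction that the set of elements with value ↯ is the same for all M. This is clear for B₀ and for idle steps. The set at stage α determines whether that step is idle. In a split step, aᵢ + f(t) ≤ f(u ∨ t), so gᵢ(t) = ↯ iff f(u ∨ t) = ↯. In an extension step, g₁(t) = ↯ iff t ≰ u. At a limit of countable cofinality, f(v) = ↯ iff v is not bounded. By the induction hypothesis, none of these conditions depends on M. ∎

### 3.4 Universality

It remains to read events off permission masks. The Boolean algebra 𝒫(ℕ) has a free subalgebra on 𝔠 generators (Fichtenholz–Kantorovich–Hausdorff). A homomorphism from a subalgebra into a complete Boolean algebra extends to the whole algebra (Sikorski). See [11] for both results. Mapping the generators onto K and extending gives a surjective Boolean homomorphism ρ : 𝒫(ℕ) → K, which we fix.

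**Theorem 1 (Universality).** *Fix a field g. There is a predicate J of 𝕍 such that every chain-complete M with |M| ≤ 𝔠 has an exact decoder d : 𝕍 → M with d⁻¹(↯) = J. The value of d at a valid state depends only on its permissions to g. Consequently, P ↦ d⁻¹(P) is a faithful verbatim translation that maps true to true and false to J.*

*Proof.* Index the locations of field g as ℓ(n, k) with n, k ∈ ℕ, and call n the *row*. A state Ω = (h, π) *touches* a row if π is positive somewhere in it. It is *small* if it touches finitely many rows. For small Ω, define σ(Ω) ∈ B by

σ(Ω)(n) = ρ({k | π(ℓ(n, k)) = 1}).

Take f from Lemma 3. Put d(Ω) = f(σ(Ω)) for small Ω, and let d be ↯ on the rest of 𝕍. Then d(0) = 0, and J = d⁻¹(↯) depends only on Z and ρ.

*(D1).* We may assume that Ω₁ + Ω₂ is valid and small. Then both summands are small. Their sets of fully owned locations are disjoint and contained in that of the sum. So σ(Ω₁) and σ(Ω₂) are disjoint and lie below σ(Ω₁ + Ω₂), and the valuation inequality applies. Monotonicity follows because 𝕍 is ordered by extension.

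*(D2) and (X1).* If Ω is not small, deal its touched rows alternately to two states. Both decode to ↯.

If Ω is small, split σ(Ω) into u′ and u″ by (S). Choose Yₙ ⊆ ℕ with ρ(Yₙ) = u′(n). Let π′ agree with π on the locations ℓ(n, k) with k ∈ Yₙ, and be 0 elsewhere. Then Ω = (h, π′) + (h, π − π′), and σ maps these summands to u′ and u″.

*(D3) and (X2).* Let d(Ω) + b ≤ c ≠ ↯. Then Ω is small, so it leaves some row n untouched. Apply (E) to σ(Ω) and n to obtain v, and choose Y with ρ(Y) = v(n). Let Ω′ have permission 1 at ℓ(n, k) for k ∈ Y, no other permission, and a total heap that extends h. Then Ω + Ω′ is valid, σ(Ω′) = v, and σ(Ω + Ω′) = σ(Ω) ∨ v. Both conditions follow from (E).

Finally, stabilize does not change masks, so each d⁻¹(P) is self-framing. Lemma 1 gives faithfulness. ∎

The translated atoms have a uniform form. Write D(p) for the value of d on states whose permissions to g are given by p. By monotonicity, own(m) is translated as

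∃p. (m ≤ D(p)) ∗ ⊛_r acc(r.g, p(r)).

Thus the nonconstructive part of the encoding is confined to the interpretation of one pure function symbol D.

Faithfulness extends to programs. Consider programs built from inhale, exhale, havoc, local assignment, sequencing, and conditionals, with expressions over the store. Their weakest preconditions are given by

wp(inhale A, Q) = A −∗ Q,  wp(exhale A, Q) = A ∗ Q,  wp(havoc x, Q) = ∀x. Q,

and the usual remaining clauses. A program C *verifies* if true ⊨ wp(C, true) in every store. Loops and parallel compositions are reduced to these statements in [1, 2].

**Corollary 1 (Programs).** *Let M and τ be as in Theorem 1. Such a program verifies over M iff the program with translated assertions verifies over 𝕍.*

*Proof.* By induction on C, we have wp(τ(C), τ(Q)) = τ(wp(C, Q)). Now use τ(true) = true and faithfulness. ∎

Let 𝕌 be obtained from 𝕍 by identifying all elements of J with ↯. Since J is upward closed, 𝕌 is a state model. It is Viper's model restricted by one fixed state invariant.

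**Corollary 2 (A universal state model).** *Every chain-complete M with |M| ≤ 𝔠 has an exact decoder d : 𝕌 → M with d⁻¹(false) = false.*

*Proof.* The decoder of Theorem 1 factors through 𝕌, and the same witnesses apply. ∎

In 𝕌, even frame-preserving updates [18] are translated faithfully, since an update from m to P is the entailment own(m) ⊨ (P −∗ false) −∗ false.

### 3.5 Characterization of the Encodable Models

A sound translation need not come from a decoder, or from any relation between states. Nevertheless, we can extract a decoder from it. We use one assertion that describes the predicates of M, in the manner of the Jankov–Fine formulas of modal logic [14].

**Theorem 2 (Characterization).** *For every state model M, and for the full assertion language of §3.1, the following are equivalent.*

1. *M has a sound verbatim translation.*
2. *M has a faithful verbatim translation.*
3. *There is a decoder N → M from some chain-complete N with |N| ≤ 𝔠.*

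*In particular, each condition implies |M| ≤ 𝔠.*

*Proof.* For (3) ⇒ (2), compose with the decoder 𝕍 → N of Theorem 1. The composite depends only on masks, and Lemma 1 applies. The implication (2) ⇒ (1) is trivial, and the size bound follows from (3) by surjectivity.

For (1) ⇒ (3), let τ be sound. We write [P] for the atom P, so operations inside brackets are evaluated in M. Let F(X) be the conjunction of the following assertions, over all predicates P, Q, R of M and all nonempty sets 𝒮 of predicates:

- (i) [true], and [P] → [Q] whenever P ⊆ Q;
- (ii) (⋀_{P∈𝒮} [P]) → [⋂𝒮];
- (iii) [P] → ⋁_{m∈P} [own(m)];
- (iv) ([P] ∗ [Q]) → [P ∗ Q];
- (v) [P ∗ Q] → (([P] ∧ X) ∗ ([Q] ∧ X));
- (vi) (([P] ∧ X) −∗ ([Q] → [R])) → [P −∗ (Q → R)].

The variable X occurs positively. In M we have F(true) = true, so the greatest fixed point νF means true. Let E ⊆ 𝕍 be the meaning of τ(νF). Every element of E satisfies the translations of (i)–(vi), with E for X.

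Let x ∈ E. By (i) and (ii), the predicates P with x ∈ τ(P) are exactly the supersets of a least one. By (iii), this least one is own(m) for some m, which is unique. Put d(x) = m. Then

x ∈ τ(P) iff d(x) ∈ P.

Hence d is monotone on E and d(↯) = ↯. Conjuncts (iv) and (v) give (D1) and (D2), with witnesses in E.

For (D3), let d(x) + b ≤ c ≠ ↯. Put P = own(b), Q = own(c), and R = {m | m ≰ c}. Then d(x) ∉ P −∗ (Q → R). By (vi), there are y ∈ τ(P) ∩ E and z ≥ x + y with z ∈ τ(Q) ∖ τ(R). As E is upward closed, z ∈ E. So d(y) ≥ b and d(z) = c.

In M, the assertion νF does not entail the atom M ∖ {0}. By soundness, some x₀ ∈ E therefore has d(x₀) = 0.

Let N = E ∪ {0}, with the sum and order of 𝕍. It is closed under sums and suprema of increasing sequences, so it is chain-complete, and |N| ≤ 𝔠. If 0 ∈ E, then d(0) ≤ d(x₀) = 0. Otherwise put d(0) = 0. Conditions (D1) and (D2) at 0 are trivial, and the witnesses for (D3) at x₀ also serve at 0. Thus d : N → M is a decoder. ∎

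Condition (3) is weaker than chain-completeness of M itself. For example, the monoid (ℚ ∩ [0,1], max) is not chain-complete. It is the image, under the decoder that takes maxima, of the finite sets of such rationals with union.

## 4 Applications of the Framework

We first make the criterion intrinsic for separation algebras (§4.1). We then treat models that lack limits (§4.2, §4.3), and explain why false must be replaced (§4.4).

### 4.1 Encoding Separation Algebras

A *separation algebra* is a cancellative partial commutative monoid. In its state model, a + x ≤ a + y ≠ ↯ implies x ≤ y. For valid b ≥ a, there is thus a unique difference b − a. Consider the law

**(Dist)**  ⊛ₙ (Pₙ ∗ Qₙ) ⊨ (⊛ₙ Pₙ) ∗ (⊛ₙ Qₙ).

**Lemma 4.** *(Dist) holds for all predicates of 𝕍.*

*Proof.* Let (h, π) satisfy the left side. Unfolding it gives states in Pₙ and Qₙ below (h, π), with masks πₙ and π′ₙ such that Σ(πₙ + π′ₙ) ≤ π. By upward closure, (h, πₙ) ∈ Pₙ and (h, π′ₙ) ∈ Qₙ.

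The states sₙ = (h, Σ_{k≥n} π_k) satisfy sₙ = (h, πₙ) + sₙ₊₁. So s₀ ∈ ⊛ₙ Pₙ by coinduction. Likewise (h, Σπ′ₙ) ∈ ⊛ₙ Qₙ. The sum of these two states is at most (h, π). ∎

**Lemma 5 (Interpolation).** *Suppose that a separation algebra satisfies (Dist). Let (aₙ) be increasing and (bₙ) decreasing, with aₙ ≤ bₙ ≠ ↯ for all n. Then some x satisfies aₙ ≤ x ≤ bₙ for all n.*

*Proof.* A valid m lies in ⊛ₙ own(pₙ) iff every partial sum of (pₙ) is at most m. One direction is unfolding. For the other, the remainders rₙ = m − Σ_{k<n} p_k satisfy rₙ = pₙ + rₙ₊₁.

Put pₙ = aₙ₊₁ − aₙ, qₙ = bₙ − bₙ₊₁, and m = b₀ − a₀. The partial sums of (pₙ + qₙ) are (aₙ − a₀) + (b₀ − bₙ), which are at most m. By (Dist), there are y, z with y + z ≤ m, y ≥ aₙ − a₀, and z ≥ b₀ − bₙ for all n.

Let x = a₀ + y. Then x ≥ aₙ and x + (b₀ − bₙ) ≤ b₀. Cancellation gives x ≤ bₙ. ∎

**Theorem 3 (A single obstruction).** *Let M be the state model of a separation algebra, with |M| ≤ 𝔠. Assume that either*

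- *M is countable, or*
- *any two elements have a greatest lower bound, and M has no strictly decreasing sequence of length ω₁.*

*Then the following are equivalent:*

1. *M has a sound verbatim translation.*
2. *M has a faithful verbatim translation.*
3. *M satisfies (Dist).*
4. *M is chain-complete.*

*For countable M, they hold iff no valid element bounds an infinite strictly increasing sequence.*

*Proof.* Theorem 1 gives (4) ⇒ (2), the implication (2) ⇒ (1) is trivial, and Lemma 4 gives (1) ⇒ (3). Assume (3).

*The countable case.* Call an interval [a, b] with b valid *long* if it contains an infinite sequence x₀ < x₁ < …. We claim that a long interval contains two disjoint long intervals. Put pₙ = xₙ₊₁ − xₙ ≠ 0, and apply Lemma 5 to

aₙ = x₀ + p₁ + p₃ + … + p₂ₙ₊₁,  bₙ = b − (p₀ + p₂ + … + p₂ₙ).

Here aₙ ≤ bₙ because x₂ₙ₊₂ ≤ b. Let x be the interpolant. The interval [a, x] contains the aₙ, and [x + p₀, b] contains the sums x + p₀ + p₂ + … + p₂ₙ. By cancellation, both sequences increase strictly and x < x + p₀. This proves the claim.

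Suppose a long interval exists, and enumerate M. By the claim, we can choose nested long intervals whose k-th member omits the k-th element of M. Lemma 5 gives an element in all of them, a contradiction. So every increasing sequence with a valid bound is eventually constant. This property implies (4), which also proves the last sentence of the theorem.

*The second case.* Let (aₙ) be increasing and let U be its set of valid upper bounds. If U is empty, the supremum is ↯. Otherwise U has a minimal element: if it had none, we could build a strictly decreasing ω₁-sequence in U, using Lemma 5 on a cofinal subsequence at each limit. Since U is closed under binary meets, this minimal element is least.

Finally, let x = sup xₙ and y = sup yₙ, and let z be a valid upper bound of all xₙ + yₙ. Then xₙ ≤ z − y_k for all n and k, so x + y_k ≤ z. Hence y ≤ z − x, that is, x + y ≤ z. So x + y is the supremum of the sums. ∎

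Rational permissions, counting permissions [4], and tree shares [5] are countable separation algebras with infinite increasing sequences below the full permission. None of them has a sound verbatim translation of assertions with infinite ⊛. Binary and real permissions have faithful ones.

### 4.2 Encoding Finitary Assertions over Arbitrary Models

The obstruction in Theorem 3 is infinitary. To see that finitary assertions meet no obstruction, we add the missing limits.

For a state model N, let Idl(N) consist of the downward closures of increasing sequences in N. Order it by inclusion, and let I + I′ be the downward closure of {x + y | x ∈ I, y ∈ I′}. This is a state model with least element {0} and greatest element N.

The union of an increasing sequence in Idl(N) is directed and has a countable cofinal subset, so it lies in Idl(N). Addition commutes with such unions. Hence Idl(N) is chain-complete, and it has size at most 𝔠 if N does.

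We write ↓x = {y | y ≤ x}. For a predicate P of N, put P^♯ = {I | I ∩ P ≠ ∅}. Then ↓x ∈ P^♯ iff x ∈ P.

**Theorem 4 (Finitary universality).** *Every state model M with |M| ≤ 𝔠 has a verbatim translation that maps false to J and is faithful on finitary assertions.*

*Proof.* Let N be the ultrapower of M by a nonprincipal ultrafilter on ℕ. It is a state model of size at most 𝔠. By Łoś's theorem, sending a predicate of M to its ultrapower commutes with the finitary connectives, and it preserves and reflects inclusion. Moreover, N is countably saturated: a decreasing sequence of nonempty internal sets has nonempty intersection [13].

We show that ♯ commutes with the finitary connectives on internal predicates P, Q. For ∨ this is immediate, and for ∧ it follows from directedness. For ∗, use that a + b ∈ I iff ↓a + ↓b ⊆ I. The inclusion (P −∗ Q)^♯ ⊆ P^♯ −∗ Q^♯ follows from the definition of the sum. The inclusion (P → Q)^♯ ⊆ P^♯ → Q^♯ follows from directedness.

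For the reverse inclusions, let I be generated by an increasing sequence (xₙ). If I ∉ (P −∗ Q)^♯, the sets {a ∈ P | xₙ + a ∉ Q} are internal, nonempty, and decreasing. A common element a satisfies ↓a ∈ P^♯ and I + ↓a ∉ Q^♯. If I ∉ (P → Q)^♯, the sets {y ∈ P ∖ Q | y ≥ xₙ} have a common element y in the same way. Then ↓y ⊇ I and ↓y ∈ P^♯ ∖ Q^♯.

Both maps preserve false, and ♯ preserves and reflects inclusion. Compose them with the translation of Theorem 1 for Idl(N). ∎

It follows that *Viper has no finitary laws of its own, apart from those that mention false*. Indeed, a finitary entailment between predicate variables that fails in some state model fails in a countable one, by the Löwenheim–Skolem theorem. If it does not mention false, Theorem 4 turns this into a counterexample in 𝕍.

### 4.3 Encodings with Backward Satisfiability

We now supply encodings for the framework of Ling et al. Its front-end heaps form an *IDF algebra* with partial sum ⊕, extension order ⪰, and core |·|. We use the following axioms [1, App. A]:

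- x = x ⊕ |x|, |x| = |x| ⊕ |x|, and |a ⊕ b| = |a| ⊕ |b|;
- x = x ⊕ c implies |x| ⪰ c;
- if a ⊕ x = a ⊕ y is defined and |x| = |y|, then x = y.

When all front-end heaps are stable, the conditions below give the requirements of [1, §3.5] on the heap relation and on input assertions. Condition (6) is generalized backward satisfiability.

**Theorem 5 (Existence of state encodings).** *Let H be an IDF algebra with at most 𝔠 elements, all stable and with a common unit. There is a relation ∼ between H and Viper states, and a monotone Viper assertion τ(P) for each monotone P ⊆ H, such that:*

1. *Every φ ∈ H is related to some Φ.*
2. *If φ₁ ⊕ φ₂ ∼ Φ, then Φ = Φ₁ ⊕ Φ₂ with φᵢ ∼ Φᵢ.*
3. *If φ ∼ Φ and φ ⊕ φ₁ is defined, then some Φ₁ satisfies φ₁ ∼ Φ₁ and φ ⊕ φ₁ ∼ Φ ⊕ Φ₁.*
4. *φ ∼ Φ iff φ ∼ stabilize(Φ).*
5. *If φ ∼ Φ, then φ ∈ P iff Φ ∈ τ(P).*
6. *If φ ∼ Φ_A ⊕ Φ_F and Φ_A ∈ τ(P), then φ = a ⊕ φ_F with a ∈ P and φ_F ∼ Φ′_F for some Φ′_F ⪰ Φ_F.*

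*If the state model of H is chain-complete, τ can be taken to be a faithful verbatim translation.*

*Proof.* Let M be the state model of H, and let d : 𝕍 → Idl(M) be given by Theorem 1. Define φ ∼ Φ iff d(Φ) = ↓φ. Adding ↯ to P, put τ(P) = d⁻¹(P^♯). Conditions (1)–(3) follow from surjectivity, (X1), and (X2). Condition (4) holds because d depends only on masks, and (5) holds by the definition of P^♯.

For (6), let e = |φ|. Since e is idempotent, |e| = e ⊕ k for some k, so e = e ⊕ |e| = |e|. For every s ⪯ φ, the idempotent |s| is a summand of e. Hence |s ⊕ e| = e.

Choose a ∈ P ∩ d(Φ_A). By (D1), a + x ≤ φ for all x ∈ d(Φ_F). In particular, φ = a ⊕ r for some r. Put φ_F = r ⊕ e, so that φ = a ⊕ φ_F.

Given x ∈ d(Φ_F), write φ = a ⊕ x ⊕ r′. The elements x ⊕ r′ ⊕ e and φ_F both have core e, and each sums with a to φ. They are therefore equal, and x ⪯ φ_F. Thus d(Φ_F) ⊆ ↓φ_F. Now (D3) with b = 0 gives Φ′_F ⪰ Φ_F with d(Φ′_F) = ↓φ_F.

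If M is chain-complete, use the decoder 𝕍 → M instead, and read each of its values m as ↓m. The argument is unchanged, and Lemma 1 makes τ a faithful verbatim translation. ∎

So counting permissions, whose natural encodings were refuted in [1, §2.2], do have an encoding that meets these requirements. This is consistent with Theorem 3, because an input assertion is translated as a whole. For chain-complete H, the verbatim translations of wands, universal quantifiers, and ⊛ are all backward satisfiable. The requirements of [1] on expressions and primitive statements remain obligations of the individual front-end.

### 4.4 Unsoundness without a Replacement for False

**Proposition 1.** *Every self-framing predicate P of 𝕍 satisfies (P −∗ false) −∗ false ⊨ P. Consequently, the ordinary heap with binary permissions and at least two values has no sound verbatim translation that maps false to false, even on finitary assertions.*

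*Proof.* Let Ω = (h, π) satisfy the left side, and let h′ be a total extension of h. The state (h′, 1 − π) is compatible with Ω, so it does not satisfy P −∗ false. Hence it is compatible with some Ω′ ∈ P. As P is self-framing, we may assume Ω′ = stabilize(Ω′). The mask of Ω′ is at most π, and its values agree with h. So Ω′ ≤ Ω and Ω ∈ P.

In the binary heap, the entailment fails for P = (x.f ↦ 1). The heap x.f ↦ 0 satisfies its left side and not its right side. ∎

## 5 Related Work

The closest work is that of Ling et al. [1], from which we take the problem, the Viper model, and the requirements in §4.3. Their counterexamples concern particular encodings, whereas Theorem 3 and Proposition 1 range over all translations of the atoms. The example in §2.3 adapts their use of 1/√2.

Other systems avoid a fixed state model. Iris [18] and Raven [16] accept user-defined resource algebras, and Lööw et al. [17] parameterize symbolic execution by the memory model. Loitzl et al. [9] embed one separation logic into another through ghost state built from the source algebra. Their embedding commutes with wands and universal quantifiers in only one direction. Dockins et al. [5] support both splitting and token counting in a Boolean algebra of shares.

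Bounded morphisms for bunched logics are standard [6, 7], and Lemma 1 is a version of their usual preservation property. Brotherston and Villard [6] use them to show that several properties of separation algebras are undefinable in Boolean BI. Larchey-Wendling and Galmiche [8] build countermodels step by step to show that cancellativity adds no Boolean BI laws to those of partial monoids. These results compare classes of models. Our source model is prescribed, and every one of its states must be decoded.

Valuations with property (S) resemble Dobbertin's V-measures on Boolean algebras [10]. V-measures are additive, which forces a refinement property on the monoid. Our valuations are only superadditive, and rounding removes that restriction. Replacing false by a fixed assertion follows the pattern of Friedman's translation [15]. The use of saturation in Theorem 4 follows standard arguments from modal logic [14].

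## 6 Conclusion and Future Work

Once false is replaced by a fixed assertion, Viper's state model faithfully represents every affine separation logic over a chain-complete model of size at most 𝔠. The images of these models under decoders are exactly those with a sound verbatim translation of the full assertion language. For finitary assertions, including all nestings of wands, the size bound alone suffices.

Our decoders use infinite masks and the axiom of choice. It remains to determine when they can be given explicitly, and how well existing back-ends can reason about them.
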